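\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Unconditional Depth--Width Lower Bounds for Graph Neural Networks:\\ Connectivity in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for multi-layer graph networks with global attention on graph connectivity usually rest on an unproved hypothesis, such as $\mathsf{TC}^0\neq\mathsf{NC}^1$. We prove one that needs no hypothesis. If an $L$-layer network stores $B$ bits per node and decides connectivity on all $n$-node graphs, then $B+\log n\ge n^{\Omega(1/L^2)}$. This holds with node identifiers, global attention, and arbitrary update and readout functions. Equivalently, a deterministic $r$-round protocol for connectivity in the broadcast congested clique with bandwidth $B$ satisfies $B+\log n\ge n^{\Omega(1/r^2)}$. Polylogarithmic bandwidth therefore requires $\Omega(\sqrt{\log n/\log\log n})$ rounds, which is the square root of the known upper bound. The best published multi-round bound, $rB=\Omega(\log n)$, did not exclude a constant number of rounds at logarithmic bandwidth. The proof is an adversary argument in which the information held by each active node grows only additively from round to round.
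\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) keep an embedding at every node and update it layer by layer. Classical architectures update a node from its neighbors. Many current ones add node identifiers, virtual nodes or global attention, so that every node can read every embedding. Arguments based on symmetry or locality do not apply to such models. This leaves a basic question:
\begin{center}
{\it How deep and how wide must a graph network with global communication be\\ to decide whether its input is connected?}
\end{center}

Li, Liang, Shi, Song, Wang and Zhang~\cite{lls25} studied the limits of GNNs through circuit complexity. They placed constant-depth GNNs in $\mathsf{TC}^0$ and concluded that these networks cannot decide connectivity unless $\mathsf{TC}^0=\mathsf{NC}^1$. The bounds for multi-layer graph transformers in~\cite{sht24,ysb25,byh26} are also conditional.

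We use a different feature of these architectures: each node sees only its own row of the adjacency matrix and publishes only its embedding. A network is thus a deterministic protocol in the \emph{broadcast congested clique}. There, connectivity can be decided in $r$ rounds with $O(n^{1/r}\log n)$-bit messages~\cite{mt16}, and in $O(\log n/\log\log n)$ rounds with $O(\log n)$-bit messages~\cite{jn17}. Lower bounds are difficult for two reasons. A split of the nodes between two parties cannot prove much, since $O(n\log n)$ bits suffice for two parties. Also, no fixed input distribution is very hard, since one round of $O(\log^3 n)$ bits suffices with shared randomness~\cite{agm12}. We construct the hard graphs from the protocol, one round at a time.

The results are the following.
\begin{itemize}
\item Every deterministic $r$-round protocol with bandwidth $B$ for connectivity or $s$-$t$ connectivity satisfies $B+\log n\ge n^{\Omega(1/r^2)}$ (Theorem~\ref{thm:main}). To our knowledge, no super-constant round lower bound for $B\ge\log n$ has appeared in the literature.
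\item At polylogarithmic bandwidth, deterministic connectivity needs $\Omega(\sqrt{\log n/\log\log n})$ rounds, so its round complexity is $(\log n)^{\Theta(1)}$ (Theorem~\ref{thm:rounds}).
\item A GNN or node-token graph transformer with $L$ layers, embedding size $d$ and precision $p$ that decides either problem satisfies $dp+\log n\ge n^{\Omega(1/L^2)}$, with no complexity assumption (Theorem~\ref{thm:gnn}).
\end{itemize}

\noindent\textbf{Roadmap.} Section~\ref{sec:rel} describes earlier work, and Section~\ref{sec:prelim} fixes the models and tools. The communication lower bound is proved in Section~\ref{sec:complexity}. Section~\ref{sec:hard} derives the hardness results and discusses their scope. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:rel}

We review lower bounds for graph networks, and then the distributed complexity of connectivity.

\subsection{Limitations of Graph Neural Networks}

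Message passing without identifiers is bounded by the Weisfeiler--Leman test~\cite{xhl19,mrf19}. Loukas~\cite{lou20} obtained depth--width trade-offs with identifiers by transferring distributed lower bounds. We use the same kind of transfer. His bounds exploit the fact that messages travel along input edges.

Grohe~\cite{gro23} related bounded-depth GNNs to $\mathsf{TC}^0$, and Li et al.~\cite{lls25} gave uniform $\mathsf{TC}^0$ simulations of floating-point GCN, GIN and GAT. For transformers on connectivity, an unconditional bound is known for one layer~\cite{sfh24}. The multi-layer bounds in~\cite{sht24,ysb25} assume the one-versus-two-cycles conjecture, and the one in~\cite{byh26} assumes $\mathsf{TC}^0\ne\mathsf{L}$. Chen, Peng and Wu~\cite{cpw24} proved unconditional multi-layer bounds for a composition task, for transformers with a causal mask.

\subsection{Connectivity in the Broadcast Congested Clique}

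The one-round model, called distributed sketching, is due to Becker et al.~\cite{bmn11}. With shared randomness, the sketches of Ahn, Guha and McGregor~\cite{agm12} use $O(\log^3 n)$ bits, which is optimal~\cite{ny19,yu21}. Robinson and Tan proved deterministic bounds for $k$-edge connectivity~\cite{rt25}, and recently polynomial bounds for connectivity sketches with tiny error~\cite{rt26}. The latter is the closest earlier work, and it concerns one round. For several rounds, Pai and Pemmaraju~\cite{pp19} proved $rB=\Omega(\log n)$.

Our proof follows the general plan of round elimination~\cite{mnsw98}. Hiding one relevant input among many similar ones is a standard device, used for sketches in~\cite{ny19}. Our treatment of arbitrary messages as if they were linear is in the spirit of~\cite{lnw14}. We use no theorem from these papers.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:networks} defines the networks, Section~\ref{sec:protocols} the protocols, and Section~\ref{sec:tools} lists standard tools.

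\paragraph{Notations.} Let $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base $2$. Graphs are simple and undirected, and $N_G(v)$ is the neighborhood of $v$ in $G$. We write $\one_A$ for the indicator vector of a set, $e_w$ for a unit vector, and $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition. The distance between two distributions is their total variation distance. A \emph{$\rho$-random subset} contains each element independently with probability $\rho$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Graph Neural Networks}\label{sec:networks}

\begin{definition}[Node-state network]\label{def:network}
A node-state network with $L$ layers and $B$ bits per node takes a graph on $[n]$ with adjacency rows $A_1,\dots,A_n$. It computes states $H^\ell=(h^\ell_v)_{v\in[n]}$, with $h_v^\ell\in\{0,1\}^B$, by
\[
h^0_v=\Phi_{0,v}(A_v),\qquad h^\ell_v=\Phi_{\ell,v}(A_v,H^0,\dots,H^{\ell-1})\quad(1\le\ell\le L),
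\]
and outputs $\Psi(H^0,\dots,H^L)$. The maps $\Phi_{\ell,v}$ and $\Psi$ are arbitrary and may depend on $n$.
\end{definition}

\begin{remark}\label{rmk:covers}
Take $B=O(dp+\log n)$ and store the degree in $h_v^0$. Then Definition~\ref{def:network} contains the GCN, GIN and GAT models of~\cite{lls25} with embedding size $d$ and precision $p$. It also allows identifiers, graph-independent positional encodings, embedded adjacency rows, virtual nodes, and attention between all nodes with adjacency masks or biases. It does not allow states on edges or pairs, or encodings precomputed from the whole graph, such as Laplacian eigenvectors.
\end{remark}

\subsection{Broadcast Protocols}\label{sec:protocols}

\begin{definition}[Deterministic broadcast protocol]
In each round of a protocol with bandwidth $B$, every node $v\in[n]$ publishes $B$ bits. They are a function of $v$, $N_G(v)$ and all messages of earlier rounds. The list of messages is the transcript, and the output is a function of the transcript.
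\end{definition}

A node-state network with $L$ layers is exactly a protocol with $L+1$ rounds. Protocols in which the nodes produce the output fit this definition after one extra round.

\begin{fact}[Mixing]\label{fact:mix}
Suppose that for every $v$ there is a graph $G_v$ with $N_{G_v}(v)=N_G(v)$ whose first $j$ rounds have transcript $\pi$. Then the first $j$ rounds on $G$ have transcript $\pi$.
\end{fact}
\begin{proof}
By induction on the round, $v$ has the same view in $G$ and in $G_v$.
\end{proof}

\subsection{Combinatorial and Probabilistic Tools}\label{sec:tools}

A family $\mathcal S\subseteq\{1,2\}^k$ \emph{shatters} $I\subseteq[k]$ if its projection to $I$ is all of $\{1,2\}^I$.

\begin{fact}[Pajor's form of the Sauer--Shelah lemma~\cite{paj85}]\label{fact:pajor}
A family $\mathcal S$ shatters at least $|\mathcal S|$ sets.
\end{fact}

\begin{fact}[Chain rule and the inequalities of Pinsker and Shearer~\cite{ct06,cgfs86}]\label{fact:entropy}
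\leavevmode
\begin{enumerate}
\item[(a)] If the $\xi_j$ are independent, then $\sum_j I(\xi_j;\Phi)\le H(\Phi)$.
\item[(b)] If $\xi$ is a fair bit and the two conditional laws of $\Phi$ have distance $\theta$, then $I(\xi;\Phi)\ge\theta^2/2$.
\item[(c)] Let $z\in\{0,1\}^D$ have entropy at least $D-a$. On average over a $\rho$-random $M\subseteq[D]$, the law of $z_M$ has distance at most $\sqrt{a\rho}$ from uniform.
\end{enumerate}
\end{fact}

A \emph{Poisson sample of mean $\lambda$} from a finite set consists of $\mathrm{Poisson}(\lambda)$ independent uniform elements.

\begin{fact}[Poisson samples~\cite{lp17}]\label{fact:poisson}
Classifying the elements of a Poisson sample independently gives independent Poisson counts. For a Poisson sample $R$ of mean $\lambda$, an independent uniform element $P$ and a function $g\ge0$, the Mecke formula states that $\E\sum_{x\in R}g(x,R)=\lambda\,\E\,g(P,R\cup\{P\})$, with multisets.
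\end{fact}

\section{Complexity of Broadcast Protocols}\label{sec:complexity}

We maintain a partition of the nodes into connected cells. Some nodes, called ports, can still receive edges to other cells without changing the transcript.

Such an edge cannot be added alone, because linear sketches would detect it. Sections~\ref{sec:bridge} and~\ref{sec:groups} show that most edges can be added as part of a small matching. The other edges of that matching are frozen in the next round, so later rounds again deal with single edges.

To keep its messages fixed, a port must also adjust its neighbors inside its cell. These neighbors tell it something about its outside edges. Sections~\ref{sec:sections} to~\ref{sec:step} ensure that this information grows by only $B+O(\log n)$ bits per round. Section~\ref{sec:main} gives the main result.

\subsection{Finding Bridges}\label{sec:bridge}

Let $U$ be a finite set. Each $v\in U$ has a function $f_v$ on subsets of $U$ with at most $2^b$ values, where $b\ge1$ is an integer. The \emph{value} of $v$ in a graph $G$ is $f_v(N_G(v))$.

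\begin{definition}[Bridge]
A bridge consists of two disjoint subsets of $U$, its sides, and two graphs $G^0,G^1$ on their union, with two properties. Every node has the same value in $G^0$ and $G^1$. The graph $G^0$ has no edge between the sides, while the edges of $G^1$ between the sides form a nonempty matching. These are the crossing edges.
\end{definition}

For a set function $g$, call $w\notin Z$ \emph{exchangeable with $Z$} if $g(A)=g(A'\cup\{w\})$ for some $A,A'\subseteq Z$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $g$ take at most $2^a$ values, for an integer $a$. For a uniformly random element $w$ and $h$-set $Z\not\ni w$, the probability that $w$ is not exchangeable with $Z$ is at most $a/(h+1)$.
\end{lemma}
\begin{proof}
Fix $W=Z\cup\{w\}$. Any $a+1$ elements of $W$ have two distinct subsets with equal $g$-value. An element in their symmetric difference is exchangeable with the rest of $W$. So at most $a$ elements of $W$ fail.
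\end{proof}

\begin{lemma}[Most pairs lie in a bridge]\label{lem:bridge}
There is a constant $C_1$ such that, for $0<\epsilon<1$ and $|U|\ge(2b/\epsilon)^{C_1}$, all but an $\epsilon$ fraction of the pairs of $U$ are crossing edges of some bridge.
\end{lemma}
\begin{proof}
Let $E_0$ be any set containing more than an $\epsilon$ fraction of the pairs. It suffices to find a bridge whose crossing edges lie in $E_0$. Set
\[
h=\lceil 16b/\epsilon\rceil,\quad h'=\lceil 16hb/\epsilon\rceil,\quad \beta=2hh'b,\quad \ell=\beta+2,\quad g=(\beta+1)(4\beta+1),\quad D=8h^2\ell^2b+1 .
\]

\emph{Step 1: choosing the nodes.} Choose the following disjoint objects at random: two $h$-sets $H_1,H_2$ of \emph{hubs}, and $\lceil4D/\epsilon\rceil$ \emph{blocks}. Each block consists of an $h'$-set $K$ and $\lceil4g/\epsilon\rceil$ pairs. This uses polynomially many nodes in $b/\epsilon$, which determines $C_1$.

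Call a pair \emph{useful} if it lies in $E_0$ and each endpoint $w$, with partner $\bar w$, satisfies the following under $f_w$: the node $\bar w$ is exchangeable with $H_1$ and with $H_2$, and every hub is exchangeable with $K$. By Lemma~\ref{lem:exchange}, a pair is useful with probability at least
\[
\epsilon-\frac{4b}{h+1}-\frac{4hb}{h'+1}\ge\frac\epsilon2 .
\]
For some outcome, at least an $\epsilon/4$ fraction of the blocks have at least an $\epsilon/4$ fraction of useful pairs. Keep $D$ blocks with $g$ useful pairs each.

\emph{Step 2: neutral changes.} Fix a block and let $W$ be the set of endpoints of its pairs. For $w\in W$, $\sigma\in\{1,2\}$ and each hub $x$, fix $N^0_{w,\sigma},N^1_{w,\sigma}\subseteq H_\sigma$ and $M^0_{w,x},M^1_{w,x}\subseteq K$ with
\begin{equation}\label{eq:switch}
f_w(N^0_{w,\sigma})=f_w(N^1_{w,\sigma}\cup\{\bar w\}),\qquad f_w(M^0_{w,x})=f_w(M^1_{w,x}\cup\{x\}).
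\end{equation}
For $A\subseteq W$, let the graph $G_x(A)$ join each $w\in W$ to $M^{[w\in A]}_{w,x}$. Let $c_x(A)$ list the values of the nodes of $K$ in $G_x(A)$. It takes at most $2^{h'b}$ values. Call a vector \emph{$x$-neutral} if it equals $\one_{A'}-\one_A$ for some $A,A'$ with $c_x(A)=c_x(A')$. We claim:
\begin{quote}
$(\ast)$ If $Z,Z'\subseteq W$ and $\one_{Z'}-\one_Z$ is $x$-neutral, then there are two graphs on $K\cup W\cup\{x\}$ in which $x$ has neighborhoods $Z$ and $Z'$ and every other node has equal values.
\end{quote}
Indeed, add the edges from $x$ to $Z$ to $G_x(A)$, and those from $x$ to $Z'$ to $G_x(A')$. The nodes of $K$ have equal values. A node of $W$ outside $A\triangle A'$ has equal neighborhoods. A node of $A\triangle A'$ has equal values by~\eqref{eq:switch}.

\emph{Step 3: a bridge except at the hubs.} For $x\in H_\sigma$, put
\[
\partial_x(w)=\big([x\in N^1_{w,\sigma}]-[x\in N^0_{w,\sigma}]\big)e_w,\qquad A_x(S)=\{w\in W: x\in N_{w,\sigma}^{[w\in S]}\}\quad(S\subseteq W).
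\]
Adding $w$ to $S$ adds $\partial_x(w)$ to $\one_{A_x(S)}$.

Split the pairs of the block into $\beta+1$ batches of size $4\beta+1$. In batch $i$, choose a random pair $\{w_{i,1},w_{i,2}\}$ and split the other pairs randomly into sets $Q_{i,1},Q_{i,2}$ of size $2\beta$. For each $\sigma$, apply Lemma~\ref{lem:exchange} to the function that sends a set of pairs with union $S$ to $(c_x(A_x(S)))_{x\in H_\sigma}$. Each failure probability is at most $\beta/(2\beta+1)<1/2$. So for some choice there are coefficients $\eta_e\in\{-1,0,1\}$ such that
\[
y_{i,x}=\partial_x(w_{i,1})+\partial_x(w_{i,2})+\sum_{e\in Q_{i,\sigma}}\eta_e\sum_{w\in e}\partial_x(w)
\]
is $x$-neutral for both $\sigma$ and all $x\in H_\sigma$.

Next, send $I\subseteq[\beta+1]$ to the list of all $c_x(A_x(\{w_{i,\sigma}:i\in I\}))$ with $\sigma\in\{1,2\}$ and $x\in H_\sigma$. There are at most $2^\beta$ lists. Two colliding sets give a nonzero $\kappa\in\{-1,0,1\}^{\beta+1}$ such that
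\[
z_x=\sum_i\kappa_i\,\partial_x(w_{i,\sigma})
\]
is $x$-neutral for both $\sigma$ and all $x\in H_\sigma$.

We define graphs $J^0,J^1$, with $H_\sigma$ on side $\sigma$. A pair is in \emph{state} $a\in\{0,1\}$ if its edge is present exactly when $a=1$, and each endpoint $w$ on side $\sigma$ is joined to $N^a_{w,\sigma}$.
\begin{itemize}
\item If $\kappa_i=1$, put $w_{i,\sigma}$ on side $\sigma$. If $\kappa_i=-1$, put $w_{i,\sigma}$ on side $3-\sigma$. In both cases the pair has state $0$ in $J^0$ and state $1$ in $J^1$.
\item If $\kappa_i=-1$, also put each $e\in Q_{i,\sigma}$ with $\eta_e\ne0$ on side $\sigma$. Its state goes from $0$ to $1$ if $\eta_e=1$, and from $1$ to $0$ otherwise.
\end{itemize}
No other nodes are used. By~\eqref{eq:switch}, all nodes except the hubs have equal values in $J^0$ and $J^1$. No edge of $J^0$ joins the sides, and the edges of $J^1$ that do so form a nonempty matching in $E_0$.

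The indicator of the neighborhood of $x\in H_\sigma$ changes by $z_x+\sum_{i:\kappa_i=-1}y_{i,x}$. Add these vectors in the following order: first the $y_{i,x}$ whose entry at $w_{i,\sigma}$ is $+1$, then $z_x$, then the remaining $y_{i,x}$. Only the coordinates $w_{i,\sigma}$ with $\kappa_i=-1$ can change twice. They start at $0$, because these nodes lie on the other side, and our order raises them before lowering them. Repeating sets if necessary, we obtain subsets of $W$
\[
N_{J^0}(x)=Z^x_0,\ Z^x_1,\ \dots,\ Z^x_\ell=N_{J^1}(x)
\]
whose consecutive differences are $x$-neutral.

\emph{Step 4: repairing the hubs.} Write $Z^{j,x}_i$ for these sets in block $j$. Let each block independently draw a uniform hub $x_j$, a uniform $i_j\in[\ell]$ and a fair bit $\xi_j$. It gives $x_j$ the neighbors $Z^{j,x_j}_{i_j-1+\xi_j}$. The values of the hubs have entropy at most $2hb$.

Fix $(x_{j'},i_{j'})$ for all $j'\ne j$. Let $P^{j,x}_i$ be the law of the value of $x$ when block $j$ gives it $Z^{j,x}_i$ and the other blocks act as above. Let $\theta^{j,x}_i$ be the distance between $P^{j,x}_{i-1}$ and $P^{j,x}_i$. By Fact~\ref{fact:entropy}(a,b), some $j$ satisfies $\E(\theta^{j,x_j}_{i_j})^2\le4hb/D$. So we can fix the choices $(x_{j'},i_{j'})$ such that $\sum_{x,i}(\theta_i^{j,x})^2\le8h^2\ell b/D$. By Cauchy--Schwarz, $\sum_i\theta^{j,x}_i<1$ for every $x$. Hence $P^{j,x}_0$ and $P^{j,x}_\ell$ have a common value in their supports.

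For each $x$, choose two settings of the bits of its blocks that realize this value, one with $Z_0^{j,x}$ and one with $Z_\ell^{j,x}$. Different hubs use different blocks. Use $J^0,J^1$ in block $j$. Put every other block on the side of its hub, and use the graphs from $(\ast)$ that its two bits select. This is the required bridge.
\end{proof}

\subsection{Bridges Between Random Groups}\label{sec:groups}

Lemma~\ref{lem:bridge} chooses the sides itself. We now show that random sides can be prescribed.

\begin{lemma}[Prescribed sides]\label{lem:sides}
Let $k\ge4(2b/\epsilon)^{C_1}$, and let $P,P'$ be uniformly random $(k+1)$-tuples with $2k+2$ distinct entries in $U$. With probability at least $1-2\epsilon$, some bridge has one side in $P$, the other in $P'$, and a crossing edge between the first entries of $P$ and $P'$.
\end{lemma}
\begin{proof}
Draw the first entries $v,v'$, further distinct nodes $y_1,\dots,y_k$, and a uniform $\sigma\in\{1,2\}^k$. Put $y_i$ in position $i+1$ of $P$ or $P'$ according to $\sigma_i$. Fill the other positions at random.

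For fixed $v,v',y$, let $\mathcal S$ be the set of $\sigma$ for which no bridge as required exists among these $k+2$ nodes. If $\mathcal S$ shatters $I$, then $U_I=\{v,v'\}\cup\{y_i:i\in I\}$ contains no bridge with crossing edge $vv'$, since some $\sigma\in\mathcal S$ would agree with its sides. By Fact~\ref{fact:pajor}, the failure probability is at most the probability that $U_I$ contains no such bridge for a uniform $I\subseteq[k]$.

Chebyshev's inequality gives $\Pr[|I|<k/4]\le4/k\le\epsilon$. Given the set $U_I$, the pair $vv'$ is uniform in it. Lemma~\ref{lem:bridge} bounds the remaining probability by $\epsilon$.
\end{proof}

\subsection{Sections of Dense Sets}\label{sec:sections}

Let $F\subseteq\{0,1\}^D$ have density $\alpha>0$. For $M\subseteq[D]$, a pattern $x\in\{0,1\}^M$ is \emph{thin} if less than an $\alpha/2$ fraction of its extensions lie in $F$. Equivalently, $\Pr[z_M=x]<2^{-|M|-1}$ for $z$ uniform in $F$.

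\begin{lemma}[Thin patterns are rare]\label{lem:thin}
Let $\alpha\ge2^{-a}$, and let $M$ be a $\rho$-random subset of $[D]$.
\begin{enumerate}
\item[(a)] The expected fraction of thin patterns on $M$ is at most $2\sqrt{a\rho}$.
\item[(b)] The probability that $M$ has any thin pattern is at most $2\rho^{1/4}(\sqrt a+\sqrt{2\rho D})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Fact~\ref{fact:entropy}(c).

For (b), draw a $\sqrt\rho$-random set $S$ and then a $\sqrt\rho$-random $M\subseteq S$. Call $M$ bad if it has a thin pattern, and fix such a pattern $x_M$. Given $S$, let $\beta_S$ be the probability that $M$ is bad. Let $\theta_S$ be the distance of $z_S$ from uniform, for $z$ uniform in $F$. Define
\[
X(u)=\E_{M\subseteq S}\big[\,2^{|M|}\,[M\text{ is bad and }u_M=x_M]\,\big],\qquad u\in\{0,1\}^S .
\]
Thinness gives $\E X(z_S)\le\beta_S/2$. For uniform $u$, the mean of $X$ is $\beta_S$, and its variance is at most
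\[
\E\,2^{|M\cap M'|}-1=(1+\rho)^{|S|}-1,
\]
where $M'$ is an independent copy of $M$. This is at most $2\rho|S|$ when $\rho|S|\le1$. Hence $\E\min(X(u),\beta_S)\ge\beta_S-\sqrt{2\rho|S|}$, which is trivial when $\rho|S|>1$. Replacing $u$ by $z_S$ loses at most $\theta_S$. Therefore $\beta_S\le2\theta_S+2\sqrt{2\rho|S|}$. Average over $S$, using Fact~\ref{fact:entropy}(c) and Jensen's inequality.
\end{proof}

\subsection{Frames}\label{sec:frames}

Fix two nodes $s,t\in[n]$. Let $T\ge4\log n$ be an integer larger than a sufficiently large absolute constant. Put $k=T^c$, where the absolute integer $c\ge2$ is chosen so that Lemma~\ref{lem:sides} applies with $b=T$ and $\epsilon=1/T$.

\begin{definition}[Frame]
A frame consists of the following.
\begin{itemize}
\item A partition of $[n]$ into cells, with $s$ and $t$ in different cells.
\item A set of ports in $[n]$, partitioned into main, entry and exit ports. Each cell has at most one main port.
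\item For each port $v$, a family $\A_v\ni\emptyset$ of sets of other ports. A graph on the ports is admissible if the neighborhood of every port $v$ lies in $\A_v$.
\item A set $V$ of labels, consisting of the main ports and possibly some dummy symbols, and a graph $\Gamma$ on $V$ in which dummies are isolated.
\end{itemize}
We write $\Gamma(v)$ for $N_\Gamma(v)$, and set $\A_v=\{\emptyset\}$ for a dummy $v$.
\end{definition}

\begin{definition}[Rich frame]
A frame is $(m,\Delta,\gamma)$-rich if $|V|=m$ and the following hold, for independent uniform $v,w\in V$.
\begin{enumerate}
\item[(R1)] For each ordered pair of distinct cells, some single edge from an exit port of the first to an entry port of the second is admissible.
\item[(R2)] $\Pr[vw\notin\Gamma]\le\gamma$.
\item[(R3)] For a Poisson sample $W$ of mean $8k$ from $V$, all subsets of $W\cap\Gamma(v)$ lie in $\A_v$, except with probability at most $k^{-2}$.
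\item[(R4)] For a Poisson sample $W$ of mean $\Delta$ from $V$, the star joining $v$ to $W\cap\Gamma(v)$ is admissible, except with probability at most $k^{-2}$.
\end{enumerate}
\end{definition}

We call the edges in (R1) \emph{links}. Any family of disjoint paths of cells can be realized admissibly by links, without using main ports.

\paragraph{Standing assumptions.} Until the end of Section~\ref{sec:step}, fix an $(m,\Delta,\gamma)$-rich frame and positive integers $\Delta',m'$ with
\[
\gamma\le1/4,\qquad\Delta=k^{28}\Delta',\qquad m'\ge\Delta^2,\qquad m=\Delta^4m'\le n .
\]
Each port $v$ has a function $f_v$ on $\A_v$ with fewer than $2^b$ values, for an integer $b\le T$. Dummies get a constant function. We set $f_v(N)=\bot$ for $N\notin\A_v$, and put
\[
q=k^6,\qquad\mu=k^{20}\Delta',\qquad\delta=k^{-4}.
\]

A \emph{group} is an element of $V^{k+1}$, and its first entry is its \emph{head}. Let $\psi(v)$ be the failure probability in (R4) for a fixed $v$. A group is \emph{good} if its entries are distinct, its head is a port, and $\sum\psi(v)\le1/4$ over its entries. Two groups $P,P'$ are \emph{joinable} if:
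\begin{itemize}
\item they are good and disjoint, and their heads are adjacent in $\Gamma$;
\item for every $w\in P\cup P'$, all subsets of $(P\cup P')\cap\Gamma(w)$ lie in $\A_w$;
\item a bridge as in Lemma~\ref{lem:sides} exists for the functions $N\mapsto f_w(N\cap\Gamma(w))$.
\end{itemize}
For each unordered joinable pair, fix such a bridge and delete its edges outside $\Gamma$. The result $G^0(P,P'),G^1(P,P')$ is a bridge for the functions $f_w$. All subgraphs of these two graphs are admissible. The crossing matching $E(P,P')$ contains the edge between the heads.

\begin{lemma}[Most groups are joinable]\label{lem:join}
Two independent uniform groups fail to be joinable with probability at most $\gamma+O(1/T)$.
\end{lemma}
\begin{proof}
The heads are nonadjacent with probability at most $\gamma$, and adjacent heads are ports. An entry repeats with probability $O(k^2/m)$. By (R4) and Markov's inequality, each condition on $\psi$ fails with probability at most $4(k+1)k^{-2}$. A Poisson sample of mean $8k$ has at least $2k+1$ elements with probability at least $1/2$. So by (R3), the second condition fails with probability at most $2(2k+2)k^{-2}$. Lemma~\ref{lem:sides} contributes $2/T$.
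\end{proof}

\subsection{Building One Port}\label{sec:unit}

A new port is built from many old ones. It shares a set of hubs with $q-1$ other nodes, so that the values of the hubs place almost no constraint on the port itself.

\begin{definition}[Random unit]
A random unit is drawn as follows.
\begin{enumerate}
\item Draw hubs $x_1,\dots,x_k$ and leads $v_1,\dots,v_q$ independently and uniformly from $V$. Put $P_i=(v_i,x_1,\dots,x_k)$. We call $v_1$ the root and $P_1$ the type.
\item Give each lead a Poisson sample of mean $2\mu$ of groups, and give each group a fair bit. Let $z_i$ be the vector of bits of lead $i$. A group $P$ of lead $i$ with bit $a$ contributes the edges of $G^a(P_i,P)$ that have an endpoint in $P$. It contributes nothing if it is not joinable with $P_i$.
\item Condition on the hubs and leads. For each hub or lead $x$ and each $w\in\Gamma(x)$, the number of groups that contribute the edge $xw$ is Poisson, with mean at most $q\mu(k+1)/m\le\Delta/m$. Attach to $x$ an independent Poisson number of leaves labeled $w$, so that the total mean is $\Delta/m$.
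\item Mark an $(8k/\mu)$-random subset $M_1$ and an independent $(\Delta'/\mu)$-random subset $M_2$ of the root's groups.
\end{enumerate}
If labels repeat, each occurrence is treated as its own node, whose neighborhood is a set of labels.
\end{definition}

A group gives each hub or lead at most one neighbor, because crossing edges form a matching. By Fact~\ref{fact:poisson}, the neighborhood of each hub or lead therefore has exactly the law in (R4), conditionally on the hubs and leads.

A lead $v_i$ \emph{works} if its value is not $\bot$ and $\{v_i\}\in\A_w$ for each of its leaves $w$. The \emph{base graph} is obtained by deleting all edges at leads that do not work. This does not affect the hubs. The unit \emph{succeeds} if its labels are distinct, its root works, and its base graph is admissible.

If lead $i$ works, let $\C_i$ be the set of bit vectors that give it the same value as $z_i$ does. Otherwise let $\C_i=\{z_i\}$. As $z_i$ varies, these sets partition its cube.

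A \emph{request} $R$ is a multiset of groups. Each $P\in R$ that is joinable with $P_1$ gives the root and hubs their edges in $E(P_1,P)$. A setting $y$ of the root's bits is \emph{valid for $R$} if there are $z_i'\in\C_i$, for $i\ge2$, such that the root and hubs have their original values under $y,z_2',\dots,z_q'$ with the edges of $R$ added.

Let $\nu_j$ be the uniform distribution on the settings $y$ that vanish on $M_j$, and let $\nu=(\nu_1+\nu_2)/2$. A request is \emph{easy} if its valid settings have $\nu$-measure at least $2^{-b}/n$.

\begin{lemma}[Properties of a unit]\label{lem:unit}
Let the requests below be independent of the random unit.
\begin{enumerate}
\item[(a)] Given any good type, the unit succeeds with probability at least $1/2$.
\item[(b)] Let $R$ be a Poisson sample of mean $8k$ of groups. The probability that the root works and some sub-multiset of $R$ is not easy is $O(\delta)$.
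\item[(c)] Let $R$ be a Poisson sample of mean $\Delta'$ of groups. The probability that the root works and $R$ is not easy is $O(\delta)$.
\item[(d)] For a uniform group $P$, the probability that $\{P\}$ has no valid setting is at most $\delta/\Delta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The stars at the root and the hubs are all admissible with probability at least $3/4$. Labels repeat with probability $O(q^2\Delta^2/m)\le1/4$. If neither failure occurs, the root works, and the hubs and their leaves have admissible neighborhoods. So do the working leads and their leaves, by definition. The other leads and their leaves are isolated. The nodes in groups have admissible neighborhoods by joinability, or are isolated.

(b), (c) Condition on everything except the bits and marks. Then $z=(z_1,\dots,z_q)$ is uniform. Let $F$ be the set of points of $\prod_i\C_i$ that give the hubs the same values as $z$. Given $F$, the point $z$ is uniform in $F$. Put
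\[
\epsilon_i=\log|\C_i|-H(z_i\mid z\in F)\ge0 .
\]
Subadditivity of entropy gives $\sum_i\epsilon_i\le\log(\prod_i|\C_i|/|F|)$. The expectation of the right side is the entropy of the hubs' values given the $\C_i$, which is at most $kb$. The leads are symmetric in the unconditioned experiment, so
\[
\Pr[\epsilon_1>1]\le kb/q\le\delta .
\]
The root has at most $2^b$ values. So with probability at most $\delta$, it works and $\C_1$ has density below $\delta2^{-b}$.

Suppose that the root works and neither exception occurs. This event is determined by the labels and $F$. Let $D$ be the number of groups of the root, and let $a=b+1+\log(1/\delta)\le k$. Given $F$, the vector $z_1$ has entropy at least $D-a$. Hence the projection $F_1$ of $F$ to the root's bits has density at least $2^{-a}$.

We now couple the request with the unit. Take $j=1$ for (b) and $j=2$ for (c). The groups in $M_j$ with bit $0$ form a Poisson sample with the same mean as $R$. They are independent of the hubs, leads, leaves and other groups. They give no edges to the root or hubs, either under $z$ or under a setting that vanishes on $M_j$. So neither the event that the root works nor the $\nu_j$-measure of the valid settings depends on them. In computing the probability, we may therefore take $R$ to be these groups.

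With this coupling, a setting $y$ that vanishes on $M_j$ is valid for $R'\subseteq R$ exactly when $y+\one_{R'}\in F_1$. If the pattern $\one_{R'}$ on $M_j$ is not thin for $F_1$, the valid settings have $\nu$-measure at least $2^{-a}/4=\delta2^{-b}/8\ge2^{-b}/n$.

For (b), apply Lemma~\ref{lem:thin}(b) with $\rho=8k/\mu\le8k^{-19}$. Since $\E[\rho D]=16k$, a thin pattern exists with probability $O(k^{-19/4}\sqrt k)=O(\delta)$.

For (c), the pattern $\one_R$ is the complement of $z_1$ on $M_2$. By Lemma~\ref{lem:thin}(a) and Fact~\ref{fact:entropy}(c), it is thin with probability at most $3\sqrt{a\Delta'/\mu}=O(\delta)$.

(d) Hold the bits of the other leads fixed. Let $F'$ be the set of settings of the root's $D$ bits that give the root and hubs their original values. Call a group \emph{stuck} if its bit is $0$ throughout $F'$. At most $D-\log|F'|$ groups are stuck. Given the groups, the expectation of this quantity is the entropy of those values, which is at most $(k+1)b$.

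The groups with bit $0$ form a Poisson sample of mean $\mu$. By the Mecke formula, an added uniform group $P$ with bit $0$ is stuck with probability at most $(k+1)b/\mu\le\delta/\Delta'$. If it is not stuck, then $\{P\}$ has a valid setting.
\end{proof}

\subsection{Eliminating One Round}\label{sec:step}

\begin{lemma}[One step]\label{lem:step}
Under the standing assumptions, there is an $(m',\Delta',\gamma+T^{-1/2})$-rich frame whose ports are old ports and whose cells are unions of old cells. For every graph $Y$ admissible in it, there is a graph $Q(Y)$ on the old ports with these properties.
\begin{enumerate}
\item[(a)] $Y\cup Q(Y)$ is admissible in the old frame, and its values $f_v$ do not depend on $Y$.
\item[(b)] For each new port $v$, the set $N_{Q(Y)}(v)$ is a function of $N_Y(v)$ with at most $2^bn^3$ values.
\item[(c)] The edges of $Q(Y)$ inside each new cell connect its old cells. If $Q(Y)$ has an edge between two new cells, then so does $Y$.
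\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Drawing units.} For each index in $[m']$, make $2T+1$ independent draws: one main draw, $T$ entry draws and $T$ exit draws. A draw picks a uniform group. If the group is good, the draw produces a unit of that type, conditioned on success. Otherwise it produces no unit. By Lemma~\ref{lem:unit}(a), the law of the units produced is at most twice the law of a random unit. So the bounds in Lemma~\ref{lem:unit}(b--d) at most double.

An index is \emph{dead} if one of its units shares a label with another unit, or contains a main port from the old cell of $s$ or $t$. A draw uses any fixed label with probability $O(q\Delta/m)$. So an index is dead with probability $O(T^2m'q^2\Delta^2/m)\le1/\Delta$. Discard the units of dead indices.

\emph{New ports.} The new ports are the roots of the remaining units, classified by their draws. For a new port $v$, consider the sets $N$ of other new ports whose types are all joinable with the type of $v$. We view $N$ as the request formed by these types.

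There are at most $2^n$ such sets. A list of $2^bn^2$ independent samples from $\nu$ contains no valid setting for a given easy set with probability at most $e^{-n}$. So we can fix a list with a valid setting for every easy set. Add the original setting $z_1$, which is valid for $\emptyset$. Add also one valid setting for each singleton that has one. The list has at most $2^bn^3$ entries.

Let $\A'_v$ consist of the sets $N$ above that have a valid setting in the list, and let $y_v(N)$ be the first such setting.

The new labels are the indices in $[m']$. An index is identified with its main port if it has one, and is a dummy otherwise. Two main ports are adjacent in $\Gamma'$ if their types are joinable.

\emph{Richness.} For (R1), take two indices and $i\in[T]$. Consider exit draw $i$ of the first and entry draw $i$ of the second. By Lemmas~\ref{lem:join} and~\ref{lem:unit}(d), with probability at least $1/2$ their types are joinable and each unit has a valid setting for the other's type. These events are independent over $i$. So, except with probability $n^22^{-T}\le2^{-T/2}$, every ordered pair of surviving indices has a link.

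For (R3) and (R4), consider a uniform index and a Poisson sample of indices, of mean $8k$ or $\Delta'$. Except with probability $O(\delta)$, all these indices are distinct and none is dead. Distinct indices have independent uniform main types. Types that are not joinable add nothing to a request. By Lemma~\ref{lem:unit}(b), the expected failure probability in (R3) is therefore $O(\delta)$. In (R4), the center fails with probability $O(\delta)$ by Lemma~\ref{lem:unit}(c). The expected number of failing leaves is $\Delta'\cdot O(\delta/\Delta')$ by Lemma~\ref{lem:unit}(d). By Markov's inequality, both (R3) and (R4) hold except with probability $O(k^{-2})$.

For (R2), Lemma~\ref{lem:join} bounds the expected fraction of nonadjacent pairs by some $\gamma_1=\gamma+O(1/T)$. By Markov's inequality, the fraction is at most $\gamma_1+1/T\le\gamma+T^{-1/2}$ with probability at least $1/T$. This exceeds $2^{-T/2}+O(k^{-2})$. So we can fix an outcome with all four properties.

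\emph{New cells.} Each surviving index receives the old cells of all ports used in its units. There is no conflict, since each old cell has at most one main port. By (R2), at least two indices survive. Assign the old cells of $s$ and $t$ to different indices, and the remaining old cells arbitrarily. This defines the new cells. Inside each new cell, fix a path of old links through its old cells.

\emph{The graph $Q(Y)$.} Include all these links. In the unit with root $v$, use the setting $y_v(N_Y(v))$ together with settings of the other leads that witness its validity. Include the resulting edges and the leaf edges, omitting edges at leads that do not work. For each edge of $Y$, between types $P$ and $P'$, include $E(P,P')$ without the edge between the heads.

In $Y\cup Q(Y)$, roots, hubs and working leads have their base values by validity. The nodes in a group of a working lead have equal values under both bits, by the bridge property. Every other old port has a fixed neighborhood. No base value is $\bot$. This proves (a).

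The crossing edges are matchings that join the heads, so the edges added for $Y$ do not touch roots. Thus $N_{Q(Y)}(v)$ is determined by $y_v(N_Y(v))$, which proves (b). Property (c) holds by construction.
\end{proof}

\subsection{Main Result: A Round--Bandwidth Trade-off}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $r,B\ge1$, $n\ge2$ and $n>(B+\log n)^{Cr^2}$, and let $s,t\in[n]$ be distinct. For every deterministic $r$-round protocol with bandwidth $B$, there are two graphs on $[n]$ with the same transcript such that one is connected and the other has no path from $s$ to $t$.
\end{theorem}
\begin{proof}
The hypothesis implies $r\le\log n$. Put $b_j=j(B+1+3\lceil\log n\rceil)$. Choose $T\ge\max(b_r,16r^2)$ as in Section~\ref{sec:frames}, with $T\le(B+\log n)^{O(1)}$. Put
\[
\Delta_j=k^{28(r-j)},\qquad m_r=\Delta_0^2,\qquad m_j=\Delta_j^4m_{j+1},\qquad\gamma_j=(j+1)T^{-1/2}.
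\]
Then $m_0\le k^{168r^2}$, so $n\ge3m_0$ if $C$ is large enough. Also $\gamma_j\le1/4$ for $j<r$.

For $j=0,\dots,r$, we construct an $(m_j,\Delta_j,\gamma_j)$-rich frame and a $j$-round transcript $\pi_j$. For each admissible graph $X$, we also construct a graph $R(X)$ on $[n]$, with these properties.
\begin{enumerate}
\item[(i)] For each port $v$, we have $N_{R(X)}(v)=I_v(N_X(v))$, where $I_v$ is a function with at most $2^{b_j}$ values.
\item[(ii)] The first $j$ rounds on $X\cup R(X)$ have transcript $\pi_j$.
\item[(iii)] Each cell induces a connected subgraph of $R(X)$. If $R(X)$ has an edge between two cells, then so does $X$.
\end{enumerate}

For $j=0$, partition $[n]$ into $m_0$ cells of size at least three, separating $s$ from $t$. Give each cell one port of each kind. Let all neighborhoods be admissible, let $\Gamma$ be complete, and let $R(X)$ consist of a fixed spanning path in each cell.

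Given stage $j<r$, define for each port $v$ and $N\in\A_v$
\[
f_v(N)=\big(I_v(N),\ \text{the message of $v$ in round $j+1$ after $\pi_j$, with neighborhood }N\cup I_v(N)\big).
\]
This takes fewer than $2^b$ values for $b=b_j+B+1\le T$. Apply Lemma~\ref{lem:step}. Put $X_0=Q(\emptyset)$ and $R'(Y)=R(X_0)\cup Q(Y)$.

Let $Y$ be admissible in the new frame, and let $X=Y\cup Q(Y)$. By Lemma~\ref{lem:step}(a), $X$ and $X_0$ have the same values $f_v$, and hence the same sets $I_v$. Consider the graph $Y\cup R'(Y)=X\cup R(X_0)$. Each old port has the neighborhood it has in $X\cup R(X)$. Every other node has the neighborhood it has in $X_0\cup R(X_0)$. By Fact~\ref{fact:mix}, the first $j$ rounds have transcript $\pi_j$.

In round $j+1$, the messages of the old ports are fixed by the $f_v$. The other nodes have neighborhoods that do not depend on $Y$. This defines $\pi_{j+1}$ and proves (ii). Property (i) follows from Lemma~\ref{lem:step}(b). By Lemma~\ref{lem:step}(c), $X_0$ has no edge between new cells, so neither does $R(X_0)$. Lemma~\ref{lem:step}(c) now gives (iii).

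At stage $r$, the components of $R(\emptyset)$ are the cells, so $s$ and $t$ are not connected. If $X$ is a path of links through all cells, then $X\cup R(X)$ is connected. Both graphs have transcript $\pi_r$.
\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:problems} states the problems, Section~\ref{sec:results} gives the hardness results, and Section~\ref{sec:discussion} compares them with what was known.

\subsection{Graph Connectivity Problems}\label{sec:problems}

\begin{definition}[Connectivity and $s$-$t$ connectivity]\label{def:conn}
Given a graph on $[n]$, the connectivity problem asks whether it is connected. The $s$-$t$ connectivity problem asks whether two fixed distinct nodes lie in the same component. A network or protocol solves a problem if it is correct on every graph on $[n]$.
\end{definition}

\begin{lemma}[Known upper bounds~\cite{mt16,jn17}]\label{lem:upper}
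Deterministic protocols compute the connected components in $r$ rounds with bandwidth $O(n^{1/r}\log n)$, and in $O(\log n/\log\log n)$ rounds with bandwidth $O(\log n)$.
\end{lemma}

\subsection{Hardness Results}\label{sec:results}

\begin{theorem}[Round complexity]\label{thm:rounds}
A deterministic protocol with bandwidth $B$ for either problem in Definition~\ref{def:conn} needs
\[
\Omega\Big(\sqrt{\log n/\log(B+\log n)}\Big)
\]
rounds. For $\log n\le B\le(\log n)^{O(1)}$, the optimal number of rounds is $(\log n)^{\Theta(1)}$.
\end{theorem}
\begin{proof}
The two graphs in Theorem~\ref{thm:main} have different answers and the same output. So a correct protocol satisfies $(B+\log n)^{Cr^2}\ge n$. The upper bound is Lemma~\ref{lem:upper}.
\end{proof}

\begin{theorem}[Depth and width of graph networks]\label{thm:gnn}
Suppose that a network as in Remark~\ref{rmk:covers}, with $L\ge1$ layers, embedding size $d$ and precision $p$, solves either problem in Definition~\ref{def:conn}. Then
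\[
dp+\log n\ge n^{\Omega(1/L^2)}.
\]
In particular, constant depth requires $dp$ to be polynomial in $n$, and polylogarithmic $dp$ requires $L=\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}
\begin{proof}
The network is a protocol with $L+1$ rounds and bandwidth $O(dp+\log n)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison to conditional bounds.} Theorem~\ref{thm:gnn} needs no hypothesis and allows arbitrary update and readout functions. The conditional results reach larger parameters. For example, the result of~\cite{lls25} covers linear embedding size and polynomial precision. No theorem for node-state networks can cover that range, since $n$ bits per node reveal the whole graph. By Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}, node-state networks solve connectivity in constant depth exactly when they have $n^{\Omega(1)}$ bits per node.

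\paragraph{Comparison to randomized protocols.} Our bounds concern correctness on every input. With shared randomness and small error, one round of $O(\log^3n)$ bits suffices~\cite{agm12}. At that bandwidth, removing the randomness therefore raises the number of rounds from one to at least $(\log n)^{1/2-o(1)}$.

\paragraph{The remaining gap.} We do not determine the optimal bandwidth exponent. It lies between $\Omega(1/r^2)$ and $1/r$. The square has one source in the proof. The degree $\Delta_j$ falls by a fixed power of $k$ in each round, and each new port uses up polynomially many old ports in $\Delta_j$.

\section{Conclusion}\label{sec:conclusion}

Graph networks with subpolynomial node states cannot decide connectivity in constant depth, even with identifiers, global attention and unlimited computation in each layer. With polylogarithmic states they need depth polynomial in $\log n$. Both statements are unconditional, and both follow from a round--bandwidth trade-off for the deterministic broadcast congested clique. It remains open whether the upper bound of $O(\log n/\log\log n)$ rounds is optimal.

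\end{document}
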